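# Certifying unique sparse decomposition of low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ matrix $Y=AX$ with a random sparse factor $X\in\mathbb R^{r\times n}$ is known to have a unique sparsest decomposition once $n$ is large enough. We ask when this uniqueness can be *proved* efficiently, by a certificate that is valid for every input. Let $X$ be Bernoulli–Gaussian with fixed density $\theta\in(0,1)$, and let $\theta_m=1-(2m)!!/(2m+1)!!$, so that $\theta_0,\theta_1,\theta_2,\ldots=0,\frac13,\frac7{15},\ldots$. For $\theta_{m-1}<\theta<\theta_m$, we give a polynomial-time certificate that succeeds with high probability from $O(r^{2m}\log r)$ columns. We prove that the exponent $2m$ is optimal for low-degree tests and statistical query algorithms, even when $X$ is revealed. By contrast, $O(r^2\log r)$ columns suffice to find the decomposition exactly in polynomial time at every fixed density. Within these models of computation, certification thus separates from recovery at $\theta=1/3$, and the gap widens through infinitely many transitions.

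## I. Introduction

A matrix $Y\in\mathbb R^{p\times n}$ of rank $r$ has infinitely many decompositions

$$Y=AX,\qquad A\in\mathbb R^{p\times r},\quad X\in\mathbb R^{r\times n}. \tag{1}$$

Dictionary learning and factor analysis select one of them by asking that $X$ be sparse. The factors deserve an interpretation only if no other decomposition is equally sparse.

Jin, Bing and Zhang [1] study (1) for Bernoulli–Gaussian $X$ of density $\theta\le 1/9$. They show that $\ell_4$ maximization approximates one column of $A$ when $n$ is of order $r^5\log n$. Guarantees of this kind concern a distribution. Someone who has computed a sparse $X$ from actual data cannot observe that it came from this distribution, and a sparser decomposition may have been missed. In this paper we ask for a proof of uniqueness that applies to the matrix at hand.

The number of columns needed is governed by the densities

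$$\theta_m=1-\frac{2\cdot4\cdots(2m)}{3\cdot5\cdots(2m+1)},\qquad \theta_0=0. \tag{2}$$

For noiseless data and Bernoulli–Gaussian $X$ of fixed density, the following orders of $n$ suffice.

| Density $\theta$ | Unique | Found in polynomial time | Certified in polynomial time |
|---|---|---|---|
| $(0,\,1/3)$ | $r$ | $r^2\log r$ | $r^2\log r$ |
| $(1/3,\,7/15)$ | $r$ | $r^2\log r$ | $r^4\log r$ |
| $(7/15,\,19/35)$ | $r$ | $r^2\log r$ | $r^6\log r$ |
| $(\theta_{m-1},\,\theta_m)$ | $r$ | $r^2\log r$ | $r^{2m}\log r$ |

Our main results concern the last column. Theorem III.1 gives the certificate. To our knowledge, it is the first polynomial-time certificate of global uniqueness for this model at constant density.

Theorem III.4 shows that each exponent in that column is optimal for low-degree tests and statistical query algorithms. With polynomially fewer columns, a strictly sparser decomposition can be hidden from these methods without changing the law of the zero pattern of $X$. We do not prove a lower bound against all polynomial-time algorithms.

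Section IV combines the certificate with a recovery procedure assembled from known techniques, and Section V concludes. Proofs are in the Appendix.

**Notations.** We write $X_{i\cdot}$ for the rows of $X$, $x_j$ for its columns and $\|\cdot\|_0$ for the number of nonzero entries. For $u\in\mathbb R^r$, $u_H$ is its restriction to $H\subseteq[r]$. We let $d(u)$ be the Euclidean norm of $u$ after deleting an entry of largest magnitude. The letter $g$ denotes a standard Gaussian variable, and $h_k$ are the Hermite polynomials, orthonormal for its law. In $\mathbb E f(x)$ the vector $x$ is Bernoulli–Gaussian, while $\mathbb E_nf=n^{-1}\sum_jf(x_j)$. The constants $c,C>0$, including exponents in running times, may depend on $\theta$ and $m$ but not on $p,r,n$. Running times count real arithmetic operations.

### A. Related work

**Uniqueness.** Spielman, Wang and Wright [2] prove uniqueness for random sparse factors. Deterministic sufficient conditions appear in [3], [4]. They rely on general position or spark conditions, and the spark is NP-hard to compute in general [5].

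**Recovery.** Exact recovery at constant density below $1/3$ is due to Sun, Qu and Wright [6]. Tensor methods are developed in [7], [8]. Auddy and Yuan [9] identify $r^2$ as the computational sample size of independent component analysis. Noisy factor models are treated in [10], [11]. None of these works certifies that a sparser decomposition is absent.

**Certifying anti-concentration.** Fourth moments certify that a Gaussian row space contains no very sparse vector when $n\gtrsim r^2$ [12]. Chen and d'Orsi [13] give a low-degree lower bound at the same scale. Certificates of higher degree are used in list-decodable regression [14], [15], and quasi-polynomial ones for product distributions appear in [16]. These are the closest results to Theorem III.1. Appendix A compares the arguments.

**Lower bounds.** We follow the quiet planting approach to certification [19]. The planting adapts the hidden-direction construction of [20], [21], and its analysis follows [22], [23]. Lower bounds for restricted algorithms are evidence of general hardness, and such evidence can fail. See [24] for an example involving low-dimensional subspaces.

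## II. Formulation and Assumptions

### A. Assumptions

**Assumption II.1.** $X_{ij}=B_{ij}Z_{ij}$, where all $B_{ij}\sim\mathrm{Ber}(\theta)$ and $Z_{ij}\sim\mathcal N(0,1)$ are independent. The density $\theta\in(0,1)$ is fixed and known, and $r\ge2$.

**Assumption II.2.** $A$ has rank $r$.

No bound on the condition number of $A$ is needed. If $Y=AX$ has rank $r$, the right factors in (1) are exactly the matrices $MX$ with $M$ invertible.

**Definition II.3.** A matrix $X$ is *identifiable* if it has rank $r$ and $\|MX\|_0>\|X\|_0$ for every invertible $M$ that is not a scaled permutation. A *certifier* is an algorithm that accepts or declines any given real matrix $X$, and accepts only identifiable ones.

We record a version of the known uniqueness results [2], [3].

**Lemma II.4.** *Let $s=(\theta+\theta(1-\theta)/2)n$. Under Assumption II.1 with $n\ge Cr$, the following holds with probability at least $1-e^{-cn}$. Every row satisfies $0<\|X_{i\cdot}\|_0\le s$, and $\|u^TX\|_0>s$ whenever $\|u\|_0\ge2$. In particular, $X$ is identifiable.*

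### B. The critical densities

**Lemma II.5.** *Let $m\ge1$.*

*(a) For every $\gamma>0$ there is $\omega>0$ with the following property. For each interval $J$ of length at most $\omega$, some polynomial $f$ of degree at most $2m$ satisfies $f^2\ge1$ on $J$ and $\mathbb Ef(g)^2\le1-\theta_m+\gamma$.*

*(b) For every $0<w<1-\theta_{m-1}$ there is a symmetric, compactly supported law $\nu$ that shares its first $4m-1$ moments with $g$. It is the sum of an atom of mass $w$ at zero and a bounded density.*

**Remark II.6 (Role of the density).** If $u$ has no large coordinate, $u^Tx$ is nearly Gaussian. By (a), moments of degree $4m$ exclude a sparse vector $u^TX$ of density below $\theta_m$. By (b), moments of lower degree cannot exclude one of density above $\theta_{m-1}$.

### C. The certificate

Fix $m$ with $\theta<\theta_m$, and put

$$\theta^*=\min\{2\theta-\theta^2,\ \theta_m\},\qquad \gamma=(\theta^*-\theta)/4. \tag{3}$$

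Let $L$ and $1/\delta$ be the positive integers supplied by Lemma III.2 below. Partition $\mathbb R$ into $\{0\}$, the intervals $\pm(k\delta,(k+1)\delta]$ for $0\le k<\delta^{-2}$, and $\{|y|>1/\delta\}$. A *cell* of $H\subseteq[r]$ is a product of such sets in $\mathbb R^H$.

Given $X$, decline if a row is zero. Otherwise rescale every row to have squared norm $\theta n$, and accept if both of the following hold.

- **Condition I.** Every row has at most $(\theta+\gamma)n$ nonzero entries.
- **Condition II.** For every $H$ with $0\le|H|\le L$, every cell $R$ of $H$ and every polynomial $f$ of degree at most $2m$,

$$\mathbb E_n\big[1_R(x_H)f(x_{H^c})^2\big]\le(1+\gamma)\,\mathbb E\big[1_R(x_H)f(x_{H^c})^2\big]. \tag{4}$$

For each of the $O(r^L)$ pairs $(H,R)$, inequality (4) says that an explicit matrix of order at most $(r+1)^{2m}$ is positive semidefinite. The test is therefore deterministic and takes time $nr^{C}$.

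## III. Theoretical Guarantees

### A. Guarantees for the certificate

**Theorem III.1.** *Fix $m\ge1$ and $0<\theta<\theta_m$.*

*(a) Let $X$ be any real matrix accepted by the test. Then $X$ is identifiable. Moreover, for every $A$, every $A'\in\mathbb R^{p\times r}$ of rank $r$, and every $X'$ with at most $(\theta+\gamma)n$ nonzero entries per row,*

$$\sum_{k=1}^r\min_{i\in[r],\,t\in\mathbb R}\|X'_{k\cdot}-tX_{i\cdot}\|_2^2\le C\,\frac{\|AX-A'X'\|_F^2}{\sigma_{\min}(A')^2}. \tag{5}$$

*(b) Under Assumption II.1 with $n\ge Cr^{2m}\log r$, with probability at least $1-Cn^{-2}$, the test accepts $MX$ for every scaled permutation $M$.*

Part (a) assumes nothing about the origin of $X$. Inequality (5) extends the certificate to competitors that fit $Y$ only approximately, with a constant free of all dimensions.

The proof has a population step and a finite sample step.

**Lemma III.2 (Population case).** *There are positive integers $L$ and $1/\delta$, depending only on $\theta$ and $m$, with the following property. For every $u$ with $d(u)>0$, there are a set $H$ with $|H|\le L$ and a function*

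$$\Phi(x)=\sum_{\text{cells }R\text{ of }H}1_R(x_H)\,\Phi_R(x_{H^c}),$$

*where each $\Phi_R$ is a sum of squares of polynomials of degree at most $2m$, such that*

$$\Phi(x)\ge1\{|u^Tx|\le\delta\,d(u)\}\ \text{ for all }x\in\mathbb R^r,\qquad \mathbb E\Phi\le1-\theta^*+\gamma.$$

**Lemma III.3 (Finite sample case).** *Fix integers $k\ge1$ and $L\ge0$, a number $\epsilon\in(0,1)$, and a finite family $\mathcal I$ of Borel subsets of $\mathbb R$ with positive Bernoulli–Gaussian probability. Under Assumption II.1, let $n\ge Cr^k\log r$, where $C$ also depends on these choices. With probability at least $1-n^{-2}$, inequality (4) holds with factor $1+\epsilon$ for all $|H|\le L$, all products $R$ of members of $\mathcal I$, and all $f$ of degree at most $k$.*

### B. Limits of certification

Let $\mathbb Q$ be the law of $X$ in Assumption II.1, and suppose $\theta>\theta_{m-1}$. Choose $w\in(1-\theta,\,1-\theta_{m-1})$ and take $\nu$ from Lemma II.5(b).

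We define a planted law $\mathbb P$. Draw $u\sim\mathcal N(0,I_r)$. Given $u$, generate the columns independently as follows.

1. Draw the support $S$ as under $\mathbb Q$.
2. If $|S|<\theta r/2$, let $x_S$ be standard Gaussian.
3. Otherwise, give $x_S$ the law $\nu$ along $\bar u_S=u_S/\|u_S\|_2$, and an independent standard Gaussian law on the orthogonal complement.

A statistic has *column degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $D$ columns. This class contains all polynomials of degree $D$. It also contains the traces of $D$-th powers of the matrices that arise in (4).

A *statistical query algorithm* with tolerance $\tau$ adaptively chooses functions $\phi:\mathbb R^r\to[-1,1]$. For each, it receives the mean under the law of a column up to error $\tau$. This models access to about $\tau^{-2}$ columns.

**Theorem III.4.** *Fix $m\ge1$ and $\theta_{m-1}<\theta<1$. Let $r\ge C$, and let $D\le cr$ be a positive even integer.*

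*(a) The zero pattern of $X$ has the same law under $\mathbb P$ and $\mathbb Q$. If $n\ge Cr$, then with $\mathbb P$-probability at least $1-e^{-cn}$, $X$ has rank $r$ and some invertible $M$ satisfies $\|MX\|_0\le\|X\|_0-cn$.*

*(b) Put $\varepsilon=CnD^{2m-1}/r^{2m}$. If $\varepsilon\le1/2$, every statistic $F$ of column degree at most $D$ satisfies*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le\sqrt{2\varepsilon\operatorname{Var}_{\mathbb Q}F}.$$

*(c) Suppose an algorithm makes $N$ statistical queries of tolerance $\tau\ge(CD/r)^m$ and receives the exact means under $\mathbb Q$. With probability at least $1-Ne^{-D}$ over $u$, all these answers are also valid for the planted law.*

By (a), any certifier that usually accepts under $\mathbb Q$ distinguishes $\mathbb Q$ from $\mathbb P$. By (b), for fixed $0<a<1$ and $n\le r^{2m-a}$, no statistic of column degree at most $r^{a/(2m)}$ separates the two laws by a constant number of standard deviations as $r\to\infty$.

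For $\theta_{m-1}<\theta<\theta_m$, the exponents in Theorems III.1 and III.4 therefore agree. By Wallis' formula, the common exponent is asymptotic to $\pi/(2(1-\theta)^2)$ as $\theta\to1$.

## IV. Complete Algorithm and Provable Recovery

We now show that recovery does not encounter these transitions. The procedure combines the preconditioning used in [1], [6], the random tensor contractions of [7], [8], and the linear programming step of [2], [6].

### A. Initialization

Let $\bar Y\in\mathbb R^{r\times n}$, with columns $\bar y_j$, have the same row space as $Y$ and satisfy $\bar Y\bar Y^T=\theta nI_r$. Let $b_i$ be the unit vector for which $b_i^T\bar Y$ is a positive multiple of $X_{i\cdot}$. Fix a small constant $\alpha>0$, and put $\beta=(1-\theta)\alpha^2/2$.

Find a symmetric tensor $T$ of order four whose $r\times r^3$ flattening has operator norm at most one, and such that for every symmetric matrix $M$,

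$$\frac1{\theta n}\sum_j(\bar y_j^TM\bar y_j)^2\le3(1-\theta)\langle T,M\otimes M\rangle+(\theta+\beta)(\operatorname{tr}M)^2+(2\theta+\beta)\|M\|_F^2. \tag{6}$$

This is a semidefinite program. Then draw $r^C\log n$ standard Gaussian matrices $W\in\mathbb R^{r\times r}$. For each one, record a top unit eigenvector of $T(W)=\sum_{k,l}W_{kl}T_{kl\cdot\cdot}$.

**Lemma IV.1.** *Under Assumptions II.1 and II.2 with $n\ge Cr^2\log r$, with probability at least $1-Cn^{-2}$, every $b_i$ is within distance $4\alpha$ of a recorded vector, up to sign.*

### B. Recovering and certifying the full decomposition

**Algorithm 1.**

1. Compute the vectors of Section IV-A. Decline if the semidefinite program is infeasible.
2. For each recorded $v$, minimize $\|q^T\bar Y\|_1$ subject to $\langle q,v\rangle=1$.
3. Keep the resulting vectors $q^T\bar Y$ that have at most $s$ nonzero entries, removing scalar multiples. Decline unless they form a basis of the row space.
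4. Let $\widehat X$ have these rows. Return $\widehat X$ and $\widehat A=Y\widehat X^+$.
5. Report "certified" if the test of Section II-C accepts $\widehat X$.

**Theorem IV.2.** *Fix $\theta\in(0,1)$ and $m$ with $\theta<\theta_m$. Algorithm 1 can be implemented in polynomial time. For every $Y$ of rank $r$, a certified output is the unique sparsest decomposition (1), up to scaled permutation.*

*Under Assumptions II.1 and II.2, with probability at least $1-Cn^{-2}$, the output equals $(A,X)$ up to scaled permutation if $n\ge Cr^2\log r$. It is also certified if $n\ge Cr^{2m}\log r$.*

## V. Conclusion and Future Work

In the noiseless Bernoulli–Gaussian model, nearly quadratically many columns suffice for recovery at every fixed density. Our certificate of uniqueness needs a further factor $r^2$ each time the density crosses one of the values (2). Low-degree tests and statistical queries cannot avoid this cost.

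Several questions remain. At $\theta=\theta_m$, our bounds leave the exponent between $2m$ and $2m+2$. The running time has a large exponent, so a practical certificate would be valuable. It would also be of interest to derive the lower bound from a standard hardness assumption, and to compute certificates directly from noisy data.

## Appendix A. Technical comparison with earlier certificates

The certificates in [12]–[15] show that no direction is concentrated near zero. Here $r$ directions are sparse, and all other directions must be excluded, however close they lie to a sparse one. We handle this by making $\{0\}$ a separate part of the partition and working at the scale $d(u)$.

Splitting $u$ into a head and a tail is the critical index method of [17], [18], and a related split appears in [16]. Approximating the head by polynomials would raise the degree, and hence the exponent of $n$. We condition on the head instead, which costs only a constant factor in $n$.

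After conditioning, a competitor may place an atom of the tail at any location. The classical bound on such an atom is the Christoffel function. Lemma C.1 shows that this function is largest at zero, which is why our upper and lower thresholds coincide.

## Appendix B. Main proofs

### A. Proof of Lemma II.4

For $u\ne0$ we have $\Pr(u^Tx=0)=(1-\theta)^{\|u\|_0}$. Linear hyperplanes in $\mathbb R^r$ have VC dimension at most $r$. Hence the largest deviation between their empirical and true probabilities has mean at most $C\sqrt{r/n}$ [27, Theorem 8.3.23].

By the bounded differences inequality, this deviation is at most $\theta(1-\theta)/4$ with probability $1-e^{-cn}$. The claims follow because $s/n$ is the midpoint of $\theta$ and $2\theta-\theta^2$. ∎

### B. Proof of Lemma II.5

(a) Let $K(t)=\sum_{k\le2m}h_k(t)^2$ and $t_0=(1-\theta_m)^{-1/2}$. If $J$ misses $[-t_0,t_0]$, take $f(y)=y/t_0$. Otherwise choose $t\in J\cap[-t_0,t_0]$ and set

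$$f_t(y)=K(t)^{-1}\sum_{k\le2m}h_k(t)h_k(y).$$

Then $f_t(t)=1$, and Lemma C.1 gives $\mathbb Ef_t(g)^2=1/K(t)\le1-\theta_m$. Also $|f_t'(y)|\le C$ for $|t|,|y|\le t_0+1$. So $f=f_t/(1-C\omega)$ works when $\omega$ is small.

(b) Define $\Lambda(f)=\mathbb Ef(g)-wf(0)$ on polynomials of degree at most $4m-2$. Let $q\ne0$ have degree at most $2m-1$. Since $h_{2m-1}(0)=0$, Cauchy–Schwarz and Lemma C.1 give

$$q(0)^2\le\mathbb Eq(g)^2/(1-\theta_{m-1}).$$

Thus $\Lambda(q^2)>0$. Nonnegative univariate polynomials are sums of squares, so $\Lambda$ is strictly positive on every nonzero nonnegative polynomial.

Consider the convex cone of functionals $f\mapsto\int f\varphi$, where $\varphi\ge0$ is bounded and compactly supported. If $\Lambda$ were outside this cone, separation in finite dimension would give $f\ne0$ with $\Lambda(f)\le0\le\int f\varphi$ for all such $\varphi$. Then $f\ge0$, a contradiction.

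So some $\varphi$ represents $\Lambda$, and so does its symmetrization. With $\varphi$ symmetric, take $\nu=w\delta_0+\varphi(y)\,dy$. It matches the Gaussian moments up to order $4m-2$, and the moment of order $4m-1$ vanishes by symmetry. ∎

### C. Proof of Lemma III.2

*Constants.* Let $a$ be a unit vector with $\|a\|_\infty\le\kappa$. The variable $a^Tx/\sqrt\theta$ has mean zero and variance one, and its cumulants of orders $3,\ldots,4m$ are $O(\kappa)$. The Gaussian moment matrix is positive definite. We can therefore fix $\kappa\in(0,1)$ so that

$$\mathbb Ef(a^Tx/\sqrt\theta)^2\le(1+\gamma/8)\,\mathbb Ef(g)^2\qquad\text{whenever }\deg f\le2m. \tag{7}$$

Take $\omega$ from Lemma II.5(a) with accuracy $\gamma/8$. Put $V=12/\gamma$ and $\eta=\kappa/V^2$, and choose $L$ with $(1-\kappa^2)^{L-1}\le\eta^2$. Finally choose $\delta\le\eta$, with $1/\delta$ an integer, such that

$$2L\delta\le\gamma/4,\qquad 2\delta/\eta+\delta\sqrt L\,V^2\le\omega\sqrt\theta. \tag{8}$$

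*Head and tail.* Assume $|u_1|\ge|u_2|\ge\cdots$ and $d(u)=1$. Let $\sigma_k^2=\sum_{i>k}u_i^2$, so that $\sigma_1=1$. Let $k\ge1$ be the first index such that $\sigma_k\le\eta$ or $|u_{k+1}|\le\kappa\sigma_k$. At each earlier index the squared tail norm shrinks by a factor of at most $1-\kappa^2$, so $k\le L$. Write

$$H=[k],\qquad\sigma=\sigma_k,\qquad\xi=u_H^Tx_H,\qquad z=u_{H^c}^Tx_{H^c}.$$

A cell $R$ determines the support $S\subseteq H$ of $x_H$. Put $v=\|u_S\|_2$. If $R$ is bounded, $\xi$ varies by at most $\delta\sqrt L\,v$ on $R$. We define $\Phi_R$ in four cases.

*Case 1: $R$ is unbounded.* Take $\Phi_R=1$. These cells contribute at most $L\Pr(|g|>1/\delta)\le L\delta$ to $\mathbb E\Phi$.

*Case 2: $R$ is bounded and $v\ge V^2\max\{\sigma,\eta\}$.* Put $t=v/V$, so that $t\ge\delta$. Take

$$\Phi_R=z^2/t^2+1\{|\xi|\le2t\text{ somewhere on }R\}.$$

If $|\xi+z|\le\delta$, then $|z|\ge t$ or $|\xi|\le2t$, and so $\Phi_R\ge1$. The first term has mean at most $\sigma^2/t^2\le V^{-2}$. If the indicator equals one, then $|\xi|\le v(2/V+\delta\sqrt L)$ throughout $R$.

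Given $S$, the variable $\xi$ has law $\mathcal N(0,v^2)$, and $\Pr(|g|\le y)\le y$ for $y\ge0$. Hence these cells contribute at most $3/V+L\delta$.

*Case 3: $R$ is any other cell, and $\sigma\le\eta$.* Here $k\ge2$, so $|u_1|\ge|u_2|>\kappa$. Since $v<V^2\eta=\kappa$, the first two coordinates of $x$ vanish on $R$. Take $\Phi_R=1$. These cells contribute at most $(1-\theta)^2$.

*Case 4: $R$ is any other cell, and $\sigma>\eta$.* Here $\|u_{H^c}\|_\infty\le\kappa\sigma$ and $v<V^2\sigma$. By (8), on $R$ the event $|\xi+z|\le\delta$ confines $z/(\sigma\sqrt\theta)$ to an interval of length at most $\omega$.

Take the polynomial $f$ of Lemma II.5(a) for this interval, and put $\Phi_R=f(z/(\sigma\sqrt\theta))^2$. By (7) and the independence of $z$ and $x_H$, these cells contribute at most

$$(1+\gamma/8)(1-\theta_m+\gamma/8)\le1-\theta_m+\gamma/2.$$

For a given $u$, only one of Cases 3 and 4 occurs. Cases 1 and 2 together contribute at most $\gamma/2$. Therefore

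$$\mathbb E\Phi\le\max\{(1-\theta)^2,\,1-\theta_m\}+\gamma=1-\theta^*+\gamma.\qquad∎$$

### D. Proof of Lemma III.3

Let $\pi_0=1,\pi_1,\ldots,\pi_k$ be the orthonormal polynomials of one Bernoulli–Gaussian entry. Fix $H$ and $R$. Let $\phi(x)$ list the products of these polynomials over the coordinates in $H^c$, with total degree at most $k$. Put

$$\psi=1_R(x_H)\,\phi(x)/\sqrt{\Pr(x_H\in R)}.$$

Then $\mathbb E\psi\psi^T=I$, and we must show $\mathbb E_n\psi\psi^T\preceq(1+\epsilon)I$. Writing $x(i)$ for the coordinates of $x$, we have

$$\|\psi\|_2^2\le C\Big(1+\sum_{i\le r}\sum_{l=1}^k\pi_l(x(i))^2\Big)^k\le C\big(r+\|x\|_{2k}^{2k}\big)^k.$$

The $\ell_{2k}$ norm is 1-Lipschitz. Gaussian concentration therefore gives $\|x_j\|_{2k}\le C(r^{1/(2k)}+\sqrt{\log n})$ for all $j$, with probability at least $1-n^{-3}$. On this event, every column and every pair $(H,R)$ satisfy

$$\|\psi\|_2^2\le U:=C(r+\log^kn)^k.$$

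Apply Lemma C.2(a) to $\psi\psi^T1\{\|\psi\|_2^2\le U\}$, whose mean is at most $I$. A union bound gives a further failure probability of at most $Cr^{L+k}e^{-\epsilon^2n/(3U)}$. This is at most $n^{-3}$ when $n\ge Cr^k\log r$ with $C$ large. ∎

### E. Proof of Theorem III.1

(a) Both conclusions are unaffected by rescaling the rows of $X$, with $A$ rescaled accordingly. So assume that $X$ is normalized. Let $d(u)>0$. Applying (4) to every square in Lemma III.2 gives

$$\mathbb E_n1\{|u^Tx|\le\delta d(u)\}\le(1+\gamma)(1-\theta^*+\gamma)\le1-\theta^*+2\gamma=1-\theta-2\gamma. \tag{9}$$

So every combination of two or more rows has at least $(\theta+2\gamma)n$ nonzero entries. No row is zero, hence $X$ has rank $r$.

Let $M$ be invertible. Its rows with a single nonzero entry select distinct rows of $X$. By Condition I, each remaining row of $MX$ is denser than every row of $X$. Thus $X$ is identifiable.

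To prove (5), let $y$ be a row vector with at most $(\theta+\gamma)n$ nonzero entries. Write $y=u^TX+e$, with $e$ orthogonal to the row space. If $d(u)>0$, then by (9) at least $\gamma n$ coordinates have $y_j=0$ and $|u^Tx_j|>\delta d(u)$. In all cases, therefore, $\|e\|_2\ge\delta\sqrt{\gamma n}\,d(u)$.

Let $u_i$ be an entry of largest magnitude. Inequality (4), with $H=\emptyset$ and $f$ linear, yields

$$\|y-u_iX_{i\cdot}\|_2\le\|e\|_2+\sqrt{2n}\,d(u)\le C\|e\|_2.$$

Square this and sum over the rows of $X'$. If $\Pi$ projects onto the orthogonal complement of the row space of $X$, the resulting bound is $C\|X'\Pi\|_F^2$. Finally,

$$\sigma_{\min}(A')\|X'\Pi\|_F\le\|(A'X'-AX)\Pi\|_F\le\|A'X'-AX\|_F.$$

(b) Condition I follows from Hoeffding's inequality. The test is invariant under row permutations, so we may assume that the normalized input is $GX$. Here $G$ is diagonal, with $|G_{ii}|=\sqrt{\theta n}/\|X_{i\cdot}\|_2$.

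Fix a small constant $\epsilon$. By Bernstein's inequality, with probability at least $1-n^{-2}$,

$$\sum_i\big||G_{ii}|-1\big|\le Cr\sqrt{\log n/n}\le\epsilon.$$

A single entry $y$ has a symmetric law and a positive definite moment matrix. Hence $\mathbb Ef(ty)^2\le(1+C||t|-1|)\,\mathbb Ef(y)^2$ for $|t|\le2$ and $\deg f\le2m$. Applying this one coordinate at a time, with $G$ held fixed, gives

$$\mathbb Ef(Gx)^2\le e^{C\epsilon}\,\mathbb Ef(x)^2$$

for multivariate $f$ of degree at most $2m$.

For each part $I$ of the partition, let $I^\epsilon=\{y/t:y\in I,\ |t-1|\le\epsilon\}$. Its probability tends to that of $I$ as $\epsilon\to0$. The event $(Gx)_H\in R$ implies $x_H\in R'$, where $R'$ is a product of the corresponding sets $\pm I^\epsilon$.

Apply Lemma III.3 to this family with $k=2m$. The lemma is uniform in $f$ and $R'$, so the dependence of $G$ on $X$ is harmless. It bounds the left side of (4) by

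$$(1+\epsilon)e^{C\epsilon}\Pr(x_H\in R')\,\mathbb Ef(x_{H^c})^2.$$

For small $\epsilon$, this is at most the right side of (4). ∎

### F. Proof of Theorem III.4

*Part (a).* Almost surely all entries of $u$ are nonzero. Planted columns have $|S|\ge2$, so each of their coordinates in $S$ has a nondegenerate Gaussian component. Thus the support of every column is exactly $S$.

Given $u$, each column independently satisfies $u^Tx=0$ with probability at least $w(1-e^{-cr})\ge1-\theta+c$. Hoeffding's inequality gives $\|u^TX\|_0\le\|X_{1\cdot}\|_0-cn$ with probability $1-e^{-cn}$. Let $M$ be the identity with its first row replaced by $u^T$.

To check the rank, fix any $v\ne0$. With probability at least $\theta(1-w)$, the support $S$ meets that of $v$ and the atom of $\nu$ is not used. In that event $v^Tx\ne0$ almost surely. So each column enlarges a proper span with probability at least $\theta(1-w)$. For $n\ge Cr$, the rank is $r$ with probability $1-e^{-cn}$.

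*A correlation bound.* For now, replace $\nu$ by the law of $\varrho\zeta+\sqrt{1-\varrho^2}\,g$, where $\zeta\sim\nu$ and $0<\varrho<1$. Its density relative to the Gaussian law is $\sum_k\varrho^k\nu_kh_k$, where $\nu_k=\mathbb Eh_k(\zeta)$.

These coefficients vanish for odd $k$ and for $1\le k<4m$. Cramér's inequality $|h_k(y)|\le1.09\,e^{y^2/4}$ and the compact support of $\nu$ give $|\nu_k|\le C$.

Given $u$, a column has likelihood ratio $1+\psi_u$ with respect to $\mathbb Q$, where

$$\psi_u(x)=1\{|S|\ge\theta r/2\}\sum_{k\ge4m}\varrho^k\nu_k\,h_k(\bar u_S^Tx_S).$$

Let $u'$ be an independent copy of $u$, and put $\rho_S=\langle\bar u_S,\bar u'_S\rangle$. Hermite orthogonality gives

$$0\le\chi(u,u'):=\mathbb E_{\mathbb Q}[\psi_u\psi_{u'}]\le C\,\mathbb E_S\Big[1\{|S|\ge\theta r/2\}\Big(\frac{\rho_S^2}{1-\rho_S^2}\Big)^{2m}\Big].$$

For fixed $S$, the ratio $\rho_S^2/(1-\rho_S^2)$ is distributed as $g^2$ divided by an independent chi-square variable with $|S|-1$ degrees of freedom. For $2q<|S|-1$, its $q$-th moment is

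$$\frac{(2q-1)!!}{\prod_{i=1}^q(|S|-1-2i)}\le\Big(\frac{2q}{|S|-1-2q}\Big)^q.$$

Take $q=2mt$ and apply Jensen's inequality to the average over $S$. Uniformly in $\varrho$, we obtain

$$\mathbb E_{u,u'}\,\chi(u,u')^t\le(Ct/r)^{2mt},\qquad1\le t\le cr. \tag{10}$$

*Part (b).* The likelihood ratio of $X$ equals $\sum_{J\subseteq[n]}\Psi_J$, where $\Psi_J=\mathbb E_u\prod_{j\in J}\psi_u(x_j)$. Each $\Psi_J$ is orthogonal to every function that omits a column in $J$. In particular, these terms are mutually orthogonal. Also $\mathbb E_{\mathbb Q}\Psi_J^2=\mathbb E\chi^{|J|}$. By Cauchy–Schwarz and (10),

$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le\operatorname{Var}_{\mathbb Q}F\sum_{t=1}^D\binom nt\Big(\frac{Ct}r\Big)^{2mt}\le\operatorname{Var}_{\mathbb Q}F\sum_{t\ge1}\varepsilon^t,$$

where we used $\binom nt\le(en/t)^t$. The last sum is at most $2\varepsilon$.

*Part (c).* For a query $\phi$, let $\Delta(u)$ be its planted mean minus its null mean. With $D$ columns drawn from $\mathbb P$,

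$$\mathbb E_u\Delta(u)^D=\mathbb E_{\mathbb P}\prod_{j\le D}\big(\phi(x_j)-\mathbb E_{\mathbb Q}\phi\big)\le\|\Psi_{[D]}\|_{L^2(\mathbb Q)}\le(CD/r)^{mD}. \tag{11}$$

Since $D$ is even, Markov's inequality gives $|\Delta(u)|\le e(CD/r)^m$ except with probability $e^{-D}$. The queries generated by the null answers do not depend on $u$, so a union bound applies.

*Removing the smoothing.* By (10), the likelihood ratios of any $D$ columns are bounded in $L^2(\mathbb Q)$, uniformly in $\varrho$. As $\varrho\to1$, the smoothed laws converge weakly to $\mathbb P$. Bounded continuous functions are dense in $L^2(\mathbb Q)$. Hence these likelihood ratios converge weakly in $L^2(\mathbb Q)$, and the limit is the likelihood ratio of $D$ columns under $\mathbb P$. The bound in (b) and inequality (11) therefore pass to the limit. ∎

### G. Proof of Lemma IV.1

We have $\bar Y=O\Gamma X$, where $O$ is orthogonal and $\Gamma=(XX^T/(\theta n))^{-1/2}$. Thus $b_i=O\Gamma^{-1}e_i/\|\Gamma^{-1}e_i\|_2$. Fix a constant $\epsilon$ much smaller than $\beta$. With probability at least $1-Cn^{-2}$, the following hold:

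- $\|\Gamma-I\|_F\le\epsilon$, by Bernstein's inequality for each entry of $XX^T$.
- $(\theta n)^{-1}\sum_jX_{ij}^4\ge3-\epsilon$ for all $i$, by the lower tail bound for sums of nonnegative variables.
- $\mathbb E_nf^2\le(1+\epsilon)\mathbb Ef^2$ for all quadratic $f$, by Lemma III.3.

For symmetric $M$, direct expansion gives

$$\theta^{-1}\mathbb E(x^TMx)^2=3(1-\theta)\sum_iM_{ii}^2+\theta(\operatorname{tr}M)^2+2\theta\|M\|_F^2.$$

Apply this to $\Gamma O^TMO\Gamma$. That matrix differs from $O^TMO$ by at most $3\epsilon\|M\|_F$, both in Frobenius norm and in trace. It follows that $\sum_i(Oe_i)^{\otimes4}$ satisfies (6) with $\beta/2$ in place of $\beta$. Its flattening has norm one, so shrinking it slightly gives a strictly feasible point.

Now let $T$ be any feasible tensor, and let $b=b_i$. At $M=bb^T$, the left side of (6) is at least $3-\beta$. Hence $\langle T,b^{\otimes4}\rangle\ge1-\alpha^2/2$. The flattening constraint gives $\|T(bb^T)\|_F\le1$. Together these imply $\|T(bb^T)-bb^T\|_F\le\alpha$.

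Write $W=g\,bb^T+W^\perp$, with $g$ and $W^\perp$ independent. The flattening constraint also gives $\sum_{k,l}T_{kl\cdot\cdot}^2\preceq I$. By Jensen's inequality and Lemma C.2(b),

$$\mathbb E\|T(W^\perp)\|_{\rm op}\le\mathbb E\|T(W)\|_{\rm op}\le\sqrt{2\log 2r}.$$

So with probability at least $r^{-C}$, both $\|T(W^\perp)\|_{\rm op}\le2\sqrt{2\log2r}$ and $g\ge2\alpha^{-1}\sqrt{2\log2r}$. In that event $\|T(W)/g-bb^T\|_{\rm op}\le2\alpha$.

Projecting the eigenvalue equation onto $b^\perp$ shows that the top eigenvector makes an angle with $b$ whose sine is at most $2\alpha/(1-2\alpha)$. For $\alpha\le1/10$, it is within $4\alpha$ of $\pm b$. Repetition and a union bound over $i$ finish the proof. ∎

### H. Proof of Theorem IV.2

The claims about certification follow from Theorem III.1 once exact recovery is proved. We work on the events of Lemmas II.4 and IV.1.

Suppose $\|v-b_i\|_2\le4\alpha$, changing the sign of $v$ if necessary. With $u=\Gamma O^Tq$, Step 2 minimizes $\|u^TX\|_1$ subject to $\langle u,\tilde v\rangle=1$. Here $\tilde v=\Gamma^{-1}O^Tv$ satisfies $\|\tilde v-e_i\|_2\le5\alpha$.

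The point $u^*=e_i/\tilde v_i$ is feasible. Every feasible point has the form $u^*+te_i+a$, with $a_i=0$ and $|t|\le6\alpha\|a\|_2$. Its objective exceeds that of $u^*$ by at least

$$\sum_{j:X_{ij}=0}|a^Tx_j|-\Big|\sum_j\operatorname{sign}(X_{ij})\,a^Tx_j\Big|-|t|\,\|X_{i\cdot}\|_1. \tag{12}$$

Condition on row $i$, which has at least $(1-\theta)n/2$ zeros, and let $\|a\|_2=1$. Jensen's inequality gives $\mathbb E|a^Tx|\ge\theta\sqrt{2/\pi}$. So the first sum has mean at least $\theta(1-\theta)n/4$, while the second has mean zero.

Both sums have independent sub-Gaussian terms, and each deviates from its mean by more than $\alpha n$ with probability at most $2e^{-cn}$. Both are $2n$-Lipschitz in $a$, because $\|X\|_{\rm op}\le2\sqrt n$. This bound also gives $\|X_{i\cdot}\|_1\le2n$.

Take a union bound over $i$ and over an $\alpha$-net of size $(3/\alpha)^r$. With probability $1-e^{-cn}$, expression (12) is at least

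$$\big(\theta(1-\theta)/4-18\alpha\big)\,n\,\|a\|_2$$

for all $i$ and $a$. We fix $\alpha\le\theta(1-\theta)/100$. Then $u^*$ is the unique minimizer, so Step 2 produces a multiple of every row of $X$. By Lemma II.4, Step 3 keeps nothing else.

It remains to justify the running time. The semidefinite program is bounded and strictly feasible with a constant margin, and the eigenvectors are needed only to constant accuracy. The minimum above is sharp, and all nonzero entries of $X$ exceed $n^{-4}$ in magnitude with probability at least $1-n^{-2}$. Solving the linear program to accuracy $n^{-C}$ therefore reveals the zero set of the row. By Lemma II.4, this zero set determines the row up to scale through a linear system. ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1.** *For $m\ge0$, the function $K(t)=\sum_{k\le2m}h_k(t)^2$ satisfies $K(t)\ge K(0)=1/(1-\theta_m)$ for all real $t$.*

*Proof.* We have $h_{2k}(0)^2=(2k-1)!!/(2k)!!$, and the odd terms vanish at zero. Induction gives $K(0)=(2m+1)!!/(2m)!!$.

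Since $K$ is even, it suffices to show that it is convex for $m\ge1$. With $y=h_{2m+1}$, the Christoffel–Darboux formula reads $K=(y')^2-yy''$. Differentiating twice gives $K''=(y'')^2-yy''''$.

Let $\ell_k=h_{2k+1}/h_{2k+1}'(0)$ and $\ell_{-1}=0$. The standard Hermite identities become

$$\ell_k''=-2k\,\ell_{k-1},\qquad(2k+3)\ell_{k+1}=(4k+3-t^2)\ell_k-2k\,\ell_{k-1}.$$

Put $\Delta_k=\ell_k^2-\ell_{k+1}\ell_{k-1}$. Using the recurrence at $k$ and at $k-1$, we find

$$(2k+3)\Delta_k=2(k-1)\Delta_{k-1}+2(\ell_k-\ell_{k-1})^2,\qquad k\ge1.$$

Hence $\Delta_k\ge0$. This is a case of Turán's inequality for Laguerre polynomials [25]. Finally, $K''$ is a positive multiple of

$$(\ell_m'')^2-\ell_m\ell_m''''=4m\big[\ell_{m-1}^2+(m-1)\Delta_{m-1}\big]\ge0.\qquad∎$$

**Lemma C.2** ([26, Chapters 4 and 5]).

*(a) Let $M_1,\ldots,M_n$ be independent $N\times N$ matrices with $0\preceq M_j\preceq UI$ and $\mathbb EM_j\preceq I$. For $0<\epsilon<1$,*

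$$\Pr\Big(\Big\|\sum_jM_j\Big\|_{\rm op}\ge(1+\epsilon)n\Big)\le Ne^{-\epsilon^2n/(3U)}.$$

*(b) For fixed symmetric $r\times r$ matrices $M_k$ and independent standard Gaussian variables $g_k$,*

$$\mathbb E\Big\|\sum_kg_kM_k\Big\|_{\rm op}\le\Big(2\log(2r)\,\Big\|\sum_kM_k^2\Big\|_{\rm op}\Big)^{1/2}.$$
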